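# Debiasing Evaluations Under Both Bias and Noise, for Every Partial Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratings often reflect how the rater fared: a student with a good grade thinks better of the course. Wang, Stelmakh, Wei and Shah model this effect by a bias that obeys a known partial ordering. They prove consistency for a fixed number of courses and for certain orderings, provided that either the bias or the noise is absent. We remove all three restrictions. For $d$ courses with $n$ ratings each and any partial ordering, we give an estimator that knows neither the bias level $\sigma$ nor the noise level $\eta$, and whose mean squared error is at most of order
$$(\sigma^2+\eta^2)\Big(\frac{\log d}{\sqrt n}+\Big(\frac{\log^4 d}{dn}\Big)^{1/3}\Big).$$
Together with our lower bounds, this shows that consistency over all orderings is possible exactly when $\log d=o(\sqrt n)$, and that the optimal rate for fixed even $d$ is $n^{-1/3}$. Without noise, we show that the original estimator has error at most $\sigma^2/n$ for every ordering.

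## 1 Introduction

A university that compares courses by student ratings has to separate good teaching from generous grading. A conference that asks authors to rate reviews has to separate careful reviews from favorable ones. In both cases the organizer knows the outcome that each rater received, and so knows something about whose bias is larger.

Wang, Stelmakh, Wei and Shah [1] express this knowledge as a partial ordering on the biases. Their theorems cover ratings that contain only bias or only noise. They leave open what happens with both, under general orderings, with finite samples, and with many more courses than students per course.

To see the difficulty, suppose that everyone fails one course and everyone passes another. The mean ratings then cannot distinguish a difference in quality from a difference in bias. The amount of bias must be read from the variation within courses. We show that, for every partial ordering, the first four moments of this variation suffice.

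### 1.1 Our contributions

We work under the distributional assumptions of [1].

- We propose a corrected mean estimator (Section 3) and bound its error for all orderings, all $d$ and $n$, and all unknown levels of bias and noise (Theorem 1).
- We prove lower bounds (Theorem 2). They match up to constants if $d$ is fixed and even, or if $d\ge\sqrt n\log(ed)$. They match up to a factor of order $(\log d)^{4/3}$ whenever $d$ is even or $d\ge n^{1/5}$.
- We extend the noiseless theorem of [1] to every ordering, with a sharp finite-sample bound (Theorem 4).
- We show that, with both bias and noise, the estimator of [1] can be inconsistent however it is tuned (Proposition 5).

The main tool is a structural result on partial orderings (Lemma 9). If the biases are nearly uncorrelated and have nearly equal variances, then most of them are close to truncated Gaussians.

### 1.2 Related work

The closest results are those of [1], whose arXiv numbering we use. Theorem 5 there proves noiseless consistency for three classes of orderings. Theorems 9 and 10 prove consistency of cross-validation without noise and without bias, respectively, again for restricted orderings. All three fix $d$ and give no rate. We know of no later extension.

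On the statistical side, the pass/fail example is essentially the normal/half-normal frontier model [2]. Correcting an intercept by the third moment of the residuals is classical there [3], and our estimator generalizes that correction. The exponent $1/3$ reflects the known $n^{-1/6}$ rate for the skew-normal family near symmetry [4]. The new point is that no ordering has a worse exponent. Our lower bounds use standard moment matching, as in [5].

On the combinatorial side, we use Stanley's order polytope [6]. Bounding its volume by an inscribed box is an idea from the work on poset entropy by Kahn and Kim [7] and Cardinal et al. [8]. Log-concavity of its marginals is also a familiar tool; see [9]. Theorem 4 rests on the known concentration of a strongly log-concave law around its mode (e.g., [10, Lemma F.1]).

## 2 Problem formulation

There are $d\ge2$ courses with $n$ ratings each. Put $N=dn$ and $L=\log(ed)$. We identify $d\times n$ matrices with vectors in $\mathbb R^N$, indexed by elements $a=(i,j)$. The vector of row means of $A$ is $\bar A\in\mathbb R^d$.

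A known partial ordering $\mathcal O$ on the elements, written $\prec$, defines the cone $\mathcal C=\{B: B_a\le B_b\text{ whenever }a\prec b\}$. It is a *group ordering* if the elements are split into ranked groups, with $a\prec b$ exactly when $a$ is in a lower group than $b$. We observe
$$Y=x^*\mathbf 1^T+\sigma G+\eta Z,$$
where $x^*\in\mathbb R^d$ and $\sigma,\eta\ge0$ are unknown. Write $\tau^2=\sigma^2+\eta^2$. The assumptions are those of [1], except that $d$ may grow.

- **(A1) Noise.** $Z$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $G$.
- **(A2) Bias.** $G$ consists of $N$ i.i.d. $\mathcal N(0,1)$ values, arranged along a uniformly random total ordering consistent with $\mathcal O$.

Equivalently, $G$ is a standard Gaussian vector conditioned on $\mathcal C$.

**Goal.** We seek a small risk $\frac1d\mathbb E\|\hat x-x^*\|^2$. The benchmark is
$$\mathcal R(\mathcal O)=\inf_{\hat x}\ \sup_{x^*,\sigma,\eta:\ \tau>0}\ \frac{\mathbb E\|\hat x-x^*\|^2}{d\tau^2}.$$

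## 3 Proposed estimator

Let $\mu=\mathbb EG$, $\Sigma=\operatorname{Cov}(G)$ and $m=\bar\mu$. These depend only on $\mathcal O$. Since $\mathbb E\bar Y=x^*+\sigma m$, we use the *corrected mean*
$$\hat x=\bar Y-\hat\sigma m,$$
where $\hat\sigma$ is built as follows.

**Projection step.** Let $P$ be the orthogonal projection that subtracts row means. Let $Q$ project onto the orthogonal complement of $\{x\mathbf 1^T:x\in\mathbb R^d\}+\operatorname{span}(\mu)$. The residual $\tilde y=QY$ is centered and does not depend on $x^*$.

**Moment step.** Assume $n\ge3$, so that $\operatorname{tr}Q\ge N-d-1\ge N/2$. Let $H(y,w)=y^4-6wy^2+3w^2$, and define
$$v_Q=\frac{\operatorname{tr}(Q\Sigma)}{\operatorname{tr}Q},\quad M=Q\Sigma Q-v_QQ,\quad \alpha_a=\mathbb E(QG)_a^3,\quad \beta_a=\mathbb EH\big((QG)_a,v_QQ_{aa}\big).$$
Put $S_1=\|P\mu\|$, $S_2=\|M\|_F$, $S_3=\|\alpha\|$ and $S_4=\|\beta\|$. With $\hat w=\|\tilde y\|^2/\operatorname{tr}Q$, the statistic $T_k$ below estimates $\sigma^k$ whenever $S_k>0$:
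$$T_1=\frac{\langle P\mu,Y\rangle}{S_1^2},\quad T_2=\frac{\tilde y^TM\tilde y}{S_2^2},\quad T_3=\frac{\sum_a\alpha_a\tilde y_a^3}{S_3^2},\quad T_4=\frac{\sum_a\beta_aH(\tilde y_a,\hat wQ_{aa})}{S_4^2}.$$

**Selection step.** Let $S=\max_{k\le4}S_k^{2/k}$, and let $k$ attain the maximum. Set $\hat\sigma=(T_k)_+^{1/k}$ if $S>1$, and $\hat\sigma=0$ otherwise. The choice of $k$ depends only on $\mathcal O$. For $n\le2$, set $S=\hat\sigma=0$.

## 4 Theoretical guarantees

The letters $c,C,C'$ denote positive absolute constants that may change between occurrences. All proofs are in Appendix B.

### 4.1 The corrected mean is consistent under both bias and noise

**Theorem 1.** *For every $d\ge2$, $n\ge1$, partial ordering $\mathcal O$, $x^*\in\mathbb R^d$ and $\sigma,\eta\ge0$,*
$$\frac1d\mathbb E\|\hat x-x^*\|^2\le C\tau^2\Big(\frac1n+\frac{\|m\|^2}{d\max\{1,S\}}\Big)\le C'\tau^2\min\Big\{1,\ \frac L{\sqrt n}+\Big(\frac{L^4}{dn}\Big)^{1/3}\Big\}.$$

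Thus one estimator is consistent in all the settings of Theorems 5, 9 and 10 of [1], and in all mixed settings. The first bound adapts to the ordering. For example, it is of order $\tau^2/n$ if $\|P\mu\|^2\ge cn$.

### 4.2 Both terms of the rate are needed

**Theorem 2.** *Let $d\ge2$ and $n\ge1$.*

*(a) For the group ordering whose $i$-th group is course $i$, we have $\mathcal R(\mathcal O)\ge c\min\{1,L/\sqrt n\}$.*

*(b) Suppose $d$ is even or $d\ge n^{1/5}$. For the two-group ordering whose lower group consists of the first $\lfloor d/2\rfloor$ courses, we have $\mathcal R(\mathcal O)\ge c(dn)^{-1/3}$.*

Comparing the two theorems gives the following.

**Corollary 3.** *The worst-case risk $\max_{\mathcal O}\mathcal R(\mathcal O)$ tends to zero if and only if $L/\sqrt n\to0$. It is of order $n^{-1/3}$ for fixed even $d$, and of order $\min\{1,L/\sqrt n\}$ for $d\ge L\sqrt n$.*

### 4.3 $\lambda=0$ attains the parametric rate when there is no noise

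The estimator $\hat x^{(\lambda)}$ of [1] minimizes $\|Y-x\mathbf 1^T-B\|^2+\lambda\|B\|^2$ over $x\in\mathbb R^d$ and $B\in\mathcal C$. Ties go to the smallest $\|B\|$, and $\hat x^{(\infty)}=\bar Y$.

**Theorem 4.** *Let $\eta=0$. For every $d$, $n$ and $\mathcal O$, the error $\|\hat x^{(0)}-x^*\|^2$ is stochastically dominated by $\sigma^2\chi^2_d/n$. In particular, the risk is at most $\sigma^2/n$.*

Equality holds for the empty ordering.

## 5 Discussion

In the Gaussian model, outcome-induced bias can be removed under any ordering, even when the number of courses is superpolynomial in the class size.

**Open problems.** A factor $L^{4/3}$ remains in the second term of the rate. For odd $d<n^{1/5}$, we prove only the lower bound of Theorem 2(a).

**Limitations.** The corrected mean uses the Gaussian shape of the bias, whereas [1] needs that shape only for the analysis. It also uses exact moments of $G$, and we do not study the cost of computing them. The constant $C'$ produced by our proof is very large.

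# Appendices

## A Auxiliary results

The next result explains why we change the estimator. It covers every rule for choosing $\lambda$, including one that knows $x^*$.

**Proposition 5.** *Let $d=4$, $x^*=0$ and $\sigma=\eta=1$. Let $\mathcal O$ consist of the relations $(1,j)\prec(2,j)$ for all $j$, together with a total ordering of courses 3 and 4 that places course 3 below course 4. Then*
$$\mathbb P\Big(\inf_{\lambda\in[0,\infty]}\|\hat x^{(\lambda)}-x^*\|\ge c\Big)\to1\quad\text{as }n\to\infty.$$

## B Proofs

### B.1 Notation

Let $g\sim\mathcal N(0,1)$ have density $\phi$, distribution function $\Phi$ and tail $\Psi=1-\Phi$. Let $\gamma_I$ be its law conditioned on an interval $I$. Put $v_a=\Sigma_{aa}$, $v=\frac1N\sum_av_a$ and $\Pi=\mathrm{Id}-Q$. Constants in $O(\cdot)$ are absolute.

### B.2 Preliminaries

**(F1) Pooled law.** By (A2), $\sum_a\mathbb Ef(G_a)=N\,\mathbb Ef(g)$. Hence
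$$\frac{\|m\|^2}d\le\frac1N\sum_a\mu_a^2=1-v,\qquad \frac1N\sum_a\mu_a^4\le3,\qquad\frac1N\sum_a\mu_a^6\le15.$$

**(F2) Poincaré inequality** [11]. A standard Gaussian vector conditioned on a convex set satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. Thus $\Sigma\preceq\mathrm{Id}$, and $W=\sigma G+\eta Z$ satisfies $\operatorname{Var}f(W)\le\tau^2\mathbb E\|\nabla f(W)\|^2$. Applying the inequality to exponential tilts shows that $\gamma_I$, once centered, is 1-sub-Gaussian.

**(F3) Log-concavity** [12, Section 5]. Marginals of log-concave functions are log-concave. This applies to $(G,Z)$, and to $U=(\Phi(G_a))_a$, which is uniform on the order polytope $\mathcal C\cap[0,1]^N$. A real log-concave $X$ with standard deviation $s>0$ has the following properties.

- Its density is at most $1/s$ everywhere, and at least $1/(8s)$ at its mean.
- It has mass at least $1/e$ on each side of its mean.
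- $\mathbb P(|X-\mathbb EX|\ge ts)\le e^{1-t}$, and $(\mathbb E|X|^k)^{1/k}\le Ck\,\mathbb E|X|$ for $k\ge1$.

**(F4) Positive correlation.** The cone $\mathcal C$ is closed under coordinatewise maxima and minima. The continuous FKG inequality [13] therefore gives $\mathbb P(G_a>x,G_b>y)\ge\mathbb P(G_a>x)\mathbb P(G_b>y)$.

**(F5) Sections and projections** [14]. Let $K\subset\mathbb R^N$ be a convex body and $E$ a $k$-dimensional subspace. The volume of the projection of $K$ onto $E$, times the volume of any section of $K$ parallel to $E^\perp$, is at most $\binom Nk\operatorname{vol}(K)$.

Finally, let $n\ge3$. The matrix $A=\Sigma-v_Q\mathrm{Id}$ has operator norm at most 1, and $\Pi$ has rank at most $d+1$. Therefore
$$\|\Sigma-v\,\mathrm{Id}\|_F^2\le\|A\|_F^2=S_2^2+\|QA\Pi\|_F^2+\|\Pi A\|_F^2\le S_2^2+3N/n.\tag{1}$$

### B.3 Proof of Theorem 1

**Step 1: Bounding the error of $\hat\sigma$.** We show that
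$$\mathbb E(\hat\sigma-\sigma)^2\le C\tau^2/\max\{1,S\}.\tag{2}$$
This is clear if $S\le1$. Otherwise, note that $\tilde y=QW$ has centered log-concave entries of variance at most $\tau^2$. So $\mathbb E|\tilde y_a|^j\le C\tau^j$ for $j\le6$.

For $k\le3$ we have $\mathbb ET_k=\sigma^k$. For $k=2$ this uses $\operatorname{tr}M=0$ and $\operatorname{tr}(M\Sigma)=S_2^2$. As functions of $W$, the three numerators have gradients $P\mu$, $2M\tilde y$ and $3Q(\alpha_a\tilde y_a^2)_a$. By (F2), $\operatorname{Var}T_k\le C\tau^{2k}/S_k^2$.

For $k=4$, let $w=\mathbb E\hat w=\sigma^2v_Q+\eta^2\le\tau^2$. Every centered Gaussian $\zeta$ satisfies $\mathbb EH(y+\zeta,u+\operatorname{Var}\zeta)=H(y,u)$. Hence $\mathbb EH(\tilde y_a,wQ_{aa})=\sigma^4\beta_a$. So with $w$ in place of $\hat w$, the statistic $T_4$ has mean $\sigma^4$ and, by (F2), variance at most $C\tau^8/S_4^2$.

Also by (F2), $\operatorname{Var}\hat w\le8\tau^4/N$. Cauchy–Schwarz then gives
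$$\mathbb E|H(\tilde y_a,\hat wQ_{aa})-H(\tilde y_a,wQ_{aa})|\le C\tau^4/\sqrt N.$$
Since $\sum_a|\beta_a|\le\sqrt NS_4$, we obtain $\mathbb E|T_4-\sigma^4|\le C\tau^4/S_4$.

Now $|\hat\sigma-\sigma|^k\le|T_k-\sigma^k|$. This yields (2), directly for $k=1$ and by Jensen's inequality for $k\ge2$. Each $\bar Y_i$ has mean $x_i^*+\sigma m_i$ and variance at most $\tau^2/n$, so the first inequality of the theorem follows.

**Step 2: Bounding $S$ from below.** We distinguish three ranges of $v$, the average variance of the bias. The following lemmas are proved in Appendix B.7. The absolute constants $c_0,c_1\in(0,1)$ are fixed first, and $C_0\ge3$ is then taken sufficiently large.

**Lemma 6.** *If $n\ge3$ and $n^{-1/2}\le1-v\le c_0$, then $S\ge(1-v)\sqrt N$.*

**Lemma 7.** *If $n\ge C_0L^2$ and $v\le c_1/L$, then $S\ge c\sqrt n/L$.*

**Lemma 8.** *If $n\ge C_0L^2$ and $c_1/L\le v\le1-c_0$, then $S\ge c\min\{\sqrt n/L,\ (N/L^4)^{1/3}\}$.*

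By (F1), $\|m\|^2/d\le1-v\le1$. So the second inequality of the theorem is immediate if $n<C_0L^2$ or $1-v<n^{-1/2}$. The lemmas cover all other cases. ∎

### B.4 Proof of Theorem 2

The submodel $\sigma=0$ gives $\mathcal R(\mathcal O)\ge1/n$. We may therefore assume that $n$ exceeds a large constant.

**Step 1: Constructing two hypotheses.** Let there be $r$ groups, of sizes $N_1,\dots,N_r$. Let $\mathcal F$ record the position and the value $t_k$ of the largest entry of $G$ in each group $k<r$. Put $t_0=-\infty$ and $t_r=\infty$.

Given $\mathcal F$, the unrecorded entries are independent, and those of group $k$ have law $\gamma_{(t_{k-1},t_k)}$. Call its mean $\nu_k$ and its variance $w_k$. Let $u\in\mathbb R^d$ assign to each course the value $\nu_k$ of its group.

Fix a small $\sigma$ and a number $w\in[0,1]$. We compare two laws of $Y$:

- $p_1$ is its law given $\mathcal F$ when $x^*=0$, the bias level is $\sigma$, and $\eta=1$;
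- $p_0$ is its law when $x^*=\sigma u$, there is no bias, and $\eta^2=1+\sigma^2w$.

For every value of $\mathcal F$, the law $p_0$ belongs to the model. Both hypotheses have $\tau^2\le2$. Applying the two-point bound given $\mathcal F$ and averaging gives
$$4\mathcal R(\mathcal O)\ge\mathbb E\Big[\frac{\sigma^2\|u\|^2}{2d}\big(1-\mathrm{TV}(p_1,p_0)\big)\Big].$$

In both orderings, the first $\lfloor d/2\rfloor$ courses hold the $\ell=n\lfloor d/2\rfloor$ smallest entries of $G$. Let $A$ be their average. Comparison with the minima of $\ell$ disjoint pairs of i.i.d. Gaussians gives $\mathbb EA\le-1/\sqrt\pi$, and (F2) gives $\operatorname{Var}A\le1/\ell$. So $\mathbb E[A\mid\mathcal F]\le-1/2$ with probability at least $3/4$.

On that event the $u_i$ of these courses average at most $-1/2$, because $\nu_k\le t_k$. Hence $\|u\|^2/d\ge1/12$. By the inequalities of Markov and Pinsker,
$$\mathbb E\,\mathrm{KL}(p_1\|p_0)\le1/8\quad\Longrightarrow\quad\mathcal R(\mathcal O)\ge c\sigma^2.\tag{3}$$

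**Step 2: Bounding the divergence.** Given $\mathcal F$, let $X$ be an unrecorded entry of group $k$ minus $\nu_k$, and let $V\sim\mathcal N(0,w)$. The density of $\sigma V+g$ is at least $\phi/\sqrt2$. Bounding KL by $\chi^2$ and expanding in Hermite polynomials gives
$$\mathrm{KL}(\sigma X+g\,\|\,\sigma V+g)\le\sqrt2\sum_{j\ge2}\frac{\sigma^{2j}}{j!}(\mathbb EX^j-\mathbb EV^j)^2.$$
For $j\ge3$, (F2) and (F3) give $|\mathbb EX^j|\le(\mathbb EX^4\,\mathbb EX^{2j-4})^{1/2}\le w_k(Cj)^{j/2}$. Likewise $|\mathbb EV^j|\le w(Cj)^{j/2}$. Summing over all entries, including the recorded ones, we get for $\sigma\le c$
$$\mathrm{KL}(p_1\|p_0)\le C\sum_kN_k\big[\sigma^4(w_k-w)^2+\sigma^6(w_k+w)^2\big]+\sum_{k<r}\big[\sigma^2(t_k-\nu_k)^2+\sigma^4w^2\big].\tag{4}$$

**Step 3: Proof of part (a).** Take $w=0$. Let $\Delta_l$ be the expected gap between the $l$-th and $(l+1)$-th of $N$ Gaussian order statistics. With $\xi\sim\mathrm{Beta}(l,N-l)$,
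$$\Delta_l=\binom Nl\int\Phi^l\Psi^{N-l}=\frac N{l(N-l)}\,\mathbb E\frac{\xi(1-\xi)}{\phi(\Phi^{-1}(\xi))}.$$
The last fraction is at most $C/\sqrt{\log(e/\xi)}$, and $\mathbb P(\xi>\sqrt{l/N})\le\sqrt{l/N}$. So for $l\le N/2$,
$$\Delta_l=\Delta_{N-l}\le\frac C{l\sqrt{\log(eN/l)}}.$$
Gaps between any two order statistics are nonnegative and log-concave. Their $L^4$ norms are thus at most $C$ times their means.

Let $G_a$ be a uniformly chosen unrecorded entry of group $k$. Put $t=t_{\min\{k,d-1\}}$ and $j=\min\{k,d+1-k\}$. Then
$$\mathbb E(G_a-t)^4\le\frac C{j^4\log^2(ed/j)}.$$
For $j\ge2$, this follows by summing the $n$ gaps between $t_{k-1}$ and $t_k$. For $j=1$, the $l$-th most extreme entry has mean distance at most $C\log(en/l)/\sqrt L$ from $t$, and we average the fourth powers over $l$.

Since $w_k+(t-\nu_k)^2=\mathbb E[(G_a-t)^2\mid\mathcal F]$, we get $\sum_k\mathbb Ew_k^2\le C/L^2$ and $\sum_{k<d}\mathbb E(t_k-\nu_k)^2\le C$. So (4) has expectation at most $C(n\sigma^4/L^2+\sigma^2)$. Apply (3) with $\sigma^2=c\min\{1,L/\sqrt n\}$.

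**Step 4: Proof of part (b).** Take $w=1-2/\pi$. The variances $w_1,w_2\in[0,1]$ are smooth functions of $t_1$ that equal $w$ at $t_1=0$. Hence $|w_k-w|\le C|\Phi(t_1)-\frac12|$. As $\Phi(t_1)\sim\mathrm{Beta}(\ell,N+1-\ell)$,
$$\mathbb E(w_k-w)^2\le C\big(N^{-1}+d^{-2}\mathbb 1\{d\text{ odd}\}\big)\le CN^{-1/3}.$$
Each group has at least $N/3$ elements, so (F1) gives $\mathbb Et_1^2+\mathbb E\nu_1^2\le C$. Thus (4) has expectation at most $C(N^{2/3}\sigma^4+N\sigma^6+\sigma^2)$. Apply (3) with $\sigma^2=cN^{-1/3}$. ∎

### B.5 Proof of Theorem 4

The case $\sigma=0$ is trivial. Otherwise, condition on $PG$ and put $K=\{u\in\mathbb R^d:PG+u\mathbf 1^T\in\mathcal C\}$. Then $\bar G$ has the law $\mathcal N(0,\mathrm{Id}/n)$ conditioned on the closed convex set $K$.

The minimum of the objective is zero. It is attained exactly by the matrices $B=\sigma(PG+u\mathbf 1^T)$ with $u\in K$. Tie-breaking selects the point $u_0\in K$ of smallest norm. So $\hat x^{(0)}-x^*=\sigma\xi$, where $\xi=\bar G-u_0$.

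The conditional density of $\xi$ is proportional to
$$e^{-n\|\xi\|^2/2}\cdot e^{-n\langle u_0,\xi\rangle}\mathbb 1\{\xi\in K-u_0\}.$$
The set $K-u_0$ is convex and contains $0$, and $\langle u_0,\xi\rangle\ge0$ on it. The second factor is therefore nonincreasing along every ray from $0$. In polar coordinates, given the direction of $\xi$, the variable $n\|\xi\|^2$ has a nonincreasing likelihood ratio with respect to $\chi_d^2$. This implies stochastic domination, which is preserved when the conditioning is removed. ∎

### B.6 Proof of Proposition 5

Put $\kappa=1/(1+\lambda)\in[0,1]$. Optimality in each variable gives $B=\kappa\operatorname{proj}_{\mathcal C}(Y-\hat x^{(\lambda)}\mathbf 1^T)$ and $\hat x^{(\lambda)}=\bar Y-\bar B$. Let $V=\operatorname{proj}_{\mathcal C}Y$. Projection is nonexpansive, so
$$\|\bar Y-\kappa\bar V\|\le2\|\hat x^{(\lambda)}\|.$$

The pairs $(Y_{1j},Y_{2j})$ are i.i.d. and are projected separately. Their difference $D_j=Y_{2j}-Y_{1j}$ has the law of $\sqrt2(|g|+g')$, with $g'$ an independent copy of $g$. So $\mathbb ED_j=2/\sqrt\pi$ and $\mathbb E|D_j|=2\sqrt{2/\pi}$. Since $V_{2j}=(Y_{1j}+Y_{2j}+(D_j)_+)/2$, we have in probability
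$$\bar Y_2\to\frac1{\sqrt\pi},\qquad\bar V_2\to\frac{1+\sqrt2}{2\sqrt\pi}.$$

On courses 3 and 4, $V$ is an isotonic regression. For a monotone signal of length $k$ and range $R$ in standard Gaussian noise, its mean squared error is at most $C((R/k)^{2/3}+\log(ek)/k)$ [15]. Here $k=2n$ and $\mathbb ER=O(\sqrt{\log(2n)})$. So $\bar Y_4$ and $\bar V_4$ both tend to $\sqrt{2/\pi}$.

Course 2 thus requires $\kappa$ near $2/(1+\sqrt2)$, and course 4 requires $\kappa$ near 1. Hence $\inf_\kappa\|\bar Y-\kappa\bar V\|\ge c$ with probability tending to one. ∎

### B.7 Proof of auxiliary results for Theorem 1

#### B.7.1 Proof of Lemma 6

**Step 1: A shift in the mean costs variance.** We claim that
$$1-v_a\ge c\min\{|\mu_a|,1\}.\tag{5}$$
Put $D=1-v_a$. We may assume $D\le1/2$. Reversing the ordering if needed, we may also assume $\mu_a\ge0$.

The density $p$ of $U_a$ is a mixture of order-statistic densities, hence a polynomial that is positive on $(0,1)$. The density of $G_a$ is $\phi\cdot(p\circ\Phi)$. By (F3), $p$ is log-concave. So is $p\circ\Phi$, since its value at $t$ is proportional to the Gaussian measure of the slice $\mathcal C\cap\{B_a=t\}$. Thus both $\psi=(\log p\circ\Phi)'$ and $\psi/\phi$ are nonincreasing. Integration by parts gives
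$$\mu_a=\mathbb E\psi(G_a),\qquad D=-\operatorname{Cov}(G_a,\psi(G_a))=\mathbb E\big[|G_a-\mu_a|\,|\psi(G_a)-\psi(\mu_a)|\big].$$

By (F3), $G_a$ has mass at least $0.2$ above $\mu_a+0.1$, and at least $0.2$ below $\mu_a-0.1$. Hence $|\psi(\mu_a\pm0.1)-\psi(\mu_a)|\le50D$. If $\psi(\mu_a)>0$, monotonicity of $\psi/\phi$ gives $\psi(\mu_a+0.1)\le e^{-1/200}\psi(\mu_a)$. So $\psi(\mu_a)\le CD$ in all cases. Splitting $\mathbb E\psi(G_a)$ at $\mu_a-0.1$ now gives
$$\mu_a\le\psi(\mu_a-0.1)+10D\le CD,$$
which proves (5).

**Step 2: The variances are unequal.** Put $\delta=1-v$. We have $\mu_a^2\le\min\{|\mu_a|,1\}^{4/3}\max\{|\mu_a|,1\}^2$. Hölder's inequality and (F1) give $\frac1N\sum_a\min\{\mu_a^2,1\}\ge\delta^{3/2}/4$. By (5),
$$\frac1N\sum_a(v_a-v)^2=\frac1N\sum_a(1-v_a)^2-\delta^2\ge c\delta^{3/2}-\delta^2\ge4\delta^2,$$
provided $c_0$ is small. Since $1/n\le\delta^2$, (1) gives $S_2^2\ge N\delta^2$. ∎

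#### B.7.2 Proof of Lemma 7

The idea is that biases concentrated near their course means cannot supply the upper tail required by (F1).

Let $h=L^{-1/2}$, and define $z\ge0$ by $\Psi(z)=1/d$. Then $1+z$ is of order $1/h$. The hazard rate $\phi/\Psi$ is increasing, and is of order $1+x$ at $x\ge0$. By (F1), every course satisfies
$$m_i\le z+d\,\mathbb E(g-z)_+\le z+Ch.$$
Put $t=z+(C+2)h$, so that $m_i\le t-2h$. The hazard rate is $O(1/h)$ on $(-\infty,t]$. Therefore $N\Psi(t)\ge cn$, and $\Psi(t-jh)\le e^{C'j}\Psi(t)$ for $j\ge0$.

Call $a$ *regular* if $|(P\mu)_a|\le h$, $M_{aa}\le c_1h^2$ and $\Pi_{aa}\le2c_1h^2$. We have $\Pi_{aa}=1/n+(P\mu)_a^2/S_1^2$, with $0/0=0$, and $1/n\le c_1h^2$. So the number of irregular elements is at most
$$LS_1^2+L^2S_2^2/c_1^2+L/c_1.\tag{6}$$

A regular $a$ has $\mu_a\le t-h$. Since $v_Q\le2v$, it also has $\operatorname{Var}(QG)_a=M_{aa}+v_QQ_{aa}\le3c_1h^2$. As $\operatorname{Var}(\Pi G)_a\le\Pi_{aa}$, we get $\sqrt{v_a}\le4\sqrt{c_1}\,h$.

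By (F1) and (F3), at most $eN\Psi(x)$ elements have $\mu_a\ge x$. Group the regular elements by the integer $j\ge1$ with $\mu_a\in(t-(j+1)h,\,t-jh]$. For small $c_1$, the tail bound in (F3) gives
$$\sum_{a\text{ regular}}\mathbb P(G_a\ge t)\le N\Psi(t)\sum_{j\ge1}e^{2+C'(j+1)-j/(4\sqrt{c_1})}\le\tfrac12N\Psi(t).$$
The sum over all $a$ equals $N\Psi(t)$, so (6) is at least $cn/2$. For large $C_0$, the last term of (6) is at most $cn/4$. Hence $S_1^2\ge cn/L$ or $S_2\ge c\sqrt n/L$. ∎

#### B.7.3 Proof of Lemma 8

We use two further lemmas, proved in the next two subsections.

**Lemma 9.** *Let $\rho>0$ be below a small absolute constant, and suppose $\|\Sigma-v\,\mathrm{Id}\|_F^2\le\rho^2v^2N$. Then all but $C\rho^{1/48}N$ elements $a$ satisfy $|v_a-v|\le\sqrt\rho\,v$ and $\mathrm{TV}(G_a,\gamma_{I_a})\le\rho^{1/48}$ for some interval $I_a$.*

**Lemma 10.** *Let $X\sim\gamma_I$ have mean $\nu$ and standard deviation $s$.*

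*(a) $|\mathbb E(X-\nu)^3|\ge cs^3\min\{1,|\nu|s\}$.*

*(b) There is an absolute $\epsilon_0>0$ such that $\mathbb E(X-\nu)^4\le2s^4$ whenever $s\le\epsilon_0$ and $|\nu|s\le\epsilon_0$.*

**Step 1: Reducing to a nearly isotropic bias.** We may assume $S_2\le\min\{\sqrt n/L,N^{1/3}\}$, since otherwise Lemma 8 holds. Put $\rho=(S_2^2/N+3/n)^{1/2}/v$ and $\omega=\rho^{1/96}$. Then
$$\rho\le\frac{2L}{c_1\sqrt n}\ \text{ if }d\ge n,\qquad\rho\le\frac{2\log(en)}{c_1n^{1/6}}\ \text{ if }d<n.\tag{7}$$
So $\rho$ is as small as we wish when $C_0$ is large, and Lemma 9 applies by (1).

Since $1/n\le\rho^2v$, we have $\operatorname{tr}\Pi\le2\rho^2vN$. So all but $2\rho N$ elements have $\Pi_{aa}\le\rho v$. Also,
$$|v_Q-v|=\frac{|v\operatorname{tr}\Pi-\operatorname{tr}(\Pi\Sigma)|}{\operatorname{tr}Q}\le\frac3n\le3\rho^2v.$$
By (F1) and the Paley–Zygmund inequality, at least $c_0^2N/12$ elements have $\mu_a^2\ge c_0/2$. Hence at least $cN$ elements satisfy this bound, the bound $\Pi_{aa}\le\rho v$, and the conclusion of Lemma 9. Fix such an $a$.

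**Step 2: Transferring moments.** Let $X\sim\gamma_{I_a}$ have mean $\nu$ and standard deviation $s$. By Chebyshev's inequality for $G_a$, the variable $X$ has mass at least $1/2$ within $3\sqrt v$ of $\mu_a$. So (F3) gives $s+|\nu-\mu_a|\le C\sqrt v$.

Both $(X-\mu_a)/\sqrt v$ and $(G_a-\mu_a)/\sqrt v$ therefore have bounded eighth moments. They can be coupled to agree with probability at least $1-\omega^2$. By Cauchy–Schwarz, their first four moments differ by $O(\omega)$.

Moreover, $G_a-\mu_a-(QG)_a=(\Pi(G-\mu))_a$ is centered and log-concave, with variance at most $\rho v$. Its $L^4$ norm is thus $O(\sqrt{\rho v})$. Since $v_QQ_{aa}=v(1+O(\rho))$, we conclude that
$$\nu=\mu_a+O(\omega\sqrt v),\qquad s^2=v(1+O(\omega)),$$
$$\alpha_a=\mathbb E(X-\nu)^3+O(\omega v^{3/2}),\qquad\beta_a=\mathbb E(X-\nu)^4-3s^4+O(\omega v^2).$$
In particular, $|\nu|\ge c_2:=\sqrt{c_0}/2$.

**Step 3: The case $d<n$.** Lemma 10(a) gives $|\mathbb E(X-\nu)^3|\ge cv^2$. By (7) and $v\ge c_1/\log(en)$, the ratio $\omega/\sqrt v$ tends to zero uniformly as $n\to\infty$. As $n\ge C_0$, we get $|\alpha_a|\ge cv^2$ for $cN$ elements. Hence
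$$S\ge S_3^{2/3}\ge c(Nv^4)^{1/3}\ge c(N/L^4)^{1/3}.$$

**Step 4: The case $d\ge n$.** If $|\nu|s\ge c_2\epsilon_0$, Lemma 10(a) gives $|\alpha_a|\ge cv^{3/2}$. Otherwise Lemma 10(b) applies and gives $|\beta_a|\ge cv^2$. One of the two alternatives holds for $cN$ elements. So $S_3^{2/3}\ge cN^{1/3}v$ or $S_4^{1/2}\ge cN^{1/4}v$. Since $N\ge n^2$, either bound gives $S\ge c\sqrt n/L$. ∎

#### B.7.4 Proof of Lemma 9

Let $A$ be the set of elements whose row in $\Sigma-v\,\mathrm{Id}$ has squared norm at most $\rho v^2$. Then $|A|\ge(1-\rho)N$. For $a\in A$, we have $|v_a-v|\le\sqrt\rho\,v$, and $\Sigma_{ab}\le\sqrt\rho\,v$ for all $b\ne a$. In particular, $G_a$ has density at most $\sqrt{2/v}$.

Put $\theta=2\rho^{1/8}$, which we may assume is at most $1/8$. Let $I_a=[l_a,r_a]$ run from the $2\theta$-quantile to the $(1-2\theta)$-quantile of $G_a$, and let $J_a=\Phi(I_a)$.

**Step 1: The intervals respect the ordering.** Let $a\prec b$ both lie in $A$. We claim that $r_a\le l_b$. If not, pick $t\in(l_b,r_a)$ and put $w=\theta\sqrt{v/2}$. Then $\mathbb P(G_a>t+w)\ge\theta$ and $\mathbb P(G_b\le t-w)\ge\theta$. Hoeffding's covariance identity states that
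$$\Sigma_{ab}=\iint\big[\mathbb P(G_a>x,G_b>y)-\mathbb P(G_a>x)\mathbb P(G_b>y)\big]\,dx\,dy.$$
The integrand is nonnegative by (F4). On $[t,t+w]\times[t-w,t]$ it equals $\mathbb P(G_a>x)\mathbb P(G_b\le y)\ge\theta^2$, because $G_a\le G_b$. So $\Sigma_{ab}\ge\theta^2w^2=8\sqrt\rho\,v$, a contradiction.

**Step 2: Bounding the entropy from below.** By Step 1, every point $u$ of the box $\prod_{a\in A}J_a$ is order-preserving on $A$. It extends to a point of the order polytope by $u_b=\max\{u_a:a\in A,\ a\preceq b\}$, with $\max\emptyset=0$. So the projection of the polytope onto $\mathbb R^A$ contains the box.

By (F5), the density of $(U_a)_{a\in A}$ is at most $\binom N{|A|}/\prod_{a\in A}|J_a|$. Differential entropy, written $\operatorname{Ent}$, is subadditive. Hence
$$\sum_{a\in A}\operatorname{Ent}(U_a)\ge\sum_{a\in A}\log|J_a|-N\rho\log(e/\rho).\tag{8}$$

**Step 3: Bounding the entropy from above.** Let $D_a$ be the KL divergence of the law of $U_a$ given $U_a\in J_a$ from the uniform law on $J_a$.

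Since $\mathbb P(U_a\in J_a)=1-4\theta\ge1/2$, (F3) gives $\operatorname{Var}U_a\le4|J_a|^2$. Given $U_a\notin J_a$, the variance is therefore at most $|J_a|^2/\theta$, and the entropy is at most $\log|J_a|+\frac12\log(2\pi e/\theta)$. Splitting on the event $U_a\in J_a$ gives
$$\operatorname{Ent}(U_a)\le\log|J_a|-(1-4\theta)D_a+C\theta\log(1/\theta).$$
Comparison with (8) yields $\sum_{a\in A}D_a\le CN\theta\log(1/\theta)$.

The map $\Phi^{-1}$ sends the uniform law on $J_a$ to $\gamma_{I_a}$. By the inequalities of Pinsker and Cauchy–Schwarz,
$$\sum_{a\in A}\mathrm{TV}(G_a,\gamma_{I_a})\le\sum_{a\in A}\big(4\theta+\sqrt{D_a/2}\big)\le CN\theta^{1/3}\le CN\rho^{1/24}.$$
Markov's inequality completes the proof. ∎

#### B.7.5 Proof of Lemma 10

**Part (a).** By symmetry, assume $\nu>0$. Then $x_0=\nu-\inf I$ is finite. Let $f$ be the density of $X$, and put $D(x)=f(\nu+x)-f(\nu-x)$.

For $x>x_0$ we have $D(x)\ge0$. For $0<x<x_0$ we have $D(x)\le-(1-e^{-2\nu x})f(\nu-x)$. Since $\int_0^\infty xD(x)\,dx=0$,
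$$\mathbb E(X-\nu)^3=\int_0^\infty x(x^2-x_0^2)D(x)\,dx\ge\int_0^{x_0}x(x_0^2-x^2)(1-e^{-2\nu x})f(\nu-x)\,dx.$$
By (F3), $f(\nu-x)$ has mass at least $1/e-1/5$ on $[s/10,\,x_0-s/10]$. On that interval the other factors have product at least $(s/10)^3(1-e^{-\nu s/5})$. This proves (a).

**Part (b).** The variable $(X-\nu)/s$ has density proportional to $e^{-\nu sx-s^2x^2/2}$ on an interval $J$ containing $0$. The density at $0$ is at least $1/8$. For small $\epsilon_0$ it is thus at least $1/9$ on $J\cap[-10,10]$, which forces $J\subseteq[-9,9]$.

The density is then within a factor $1+O(\epsilon_0)$ of the uniform density on $J$. Its mean is 0 and its variance is 1, so $J$ has endpoints $\pm\sqrt3+O(\epsilon_0)$. Its fourth moment is therefore $9/5+O(\epsilon_0)$, which is at most 2 for small $\epsilon_0$. ∎
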